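# How Much Can Structured Sparsity Gain on Small Textured Objects? Tight Bounds for Sliding Windows, Convex Groups and Connected Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank and structured sparse decomposition (LSD) and its online version (O-LSD) extract moving objects with an overlapping $\ell_1/\ell_\infty$ penalty on $3\times3$ windows. We determine how far any fixed choice of groups and weights can lower the error of these methods. In our model, a frame of $p$ pixels contains white Gaussian noise and $K\le p/(3M)$ randomly placed square objects of $M$ pixels each, with i.i.d. continuously distributed values. The error is the mean squared separation error per unit noise variance, in the small-noise limit. Let $\Lambda=\ln(p/(KM))$.

A sliding square window of any size has error at least of order $KM\Lambda$, the order of the pixel-wise $\ell_1$ penalty. As $\Lambda\to\infty$, the supremum of its gain over $\ell_1$ tends to $24/(\pi^2-6\ln^22-6)\approx24.32$, and to about $10.36$ for $3\times3$ windows. With freely chosen groups and weights, the best error has order $K(M+\kappa\Lambda)$, where $\kappa=M^{1/2}$ for convex groups, $M^{1/3}$ for connected groups and $\ln(eM)$ for arbitrary groups. The lower bounds hold for every background estimator, online or batch. Explicit penalties attain them when the background is known. Analogous bounds hold for worst-case detection when only an upper bound on the noise level is known.

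## I. Introduction

Moving objects in a satellite video cover few pixels and are easily confused with noise. A standard approach splits the video into a low-rank background and a sparse foreground. Online robust PCA (OR-PCA) does so with the $\ell_1$ norm [1]. LSD instead sums the largest foreground magnitude in every $3\times3$ window [2], a penalty used earlier by Mairal et al. [3]. Zhang, Jia, Hu and Chanussot made LSD online [4]. Their O-LSD outperforms OR-PCA on satellite videos, and they attribute this to the noise suppression of the structured penalty. Their formulation allows general groups of neighboring pixels and general weights, although they fix one choice.

The optimization side of such algorithms has since received much attention, including convergence rates for stochastic majorization-minimization [5]. Better optimization, however, cannot remove an error caused by the penalty itself.

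On the statistical side, Bach [6] identified $\ell_1/\ell_\infty$ penalties with extensions of submodular functions and gave sufficient conditions for accurate estimation. Obozinski and Bach [7] noted that these penalties produce clustering artifacts, and proposed other relaxations. The closest negative result is due to Negahban and Wainwright [8]. For support recovery with disjoint groups of size two, they showed that $\ell_1/\ell_\infty$ can be worse than $\ell_1$.

For any convex penalty, Oymak and Hassibi [9] expressed the small-noise error through the distance from a Gaussian vector to the scaled subdifferential. The same geometry governs recovery from random measurements [10]. This distance is well understood for the $\ell_1$ and block $\ell_1/\ell_2$ norms [9], [11], [12]. To our knowledge, it has been neither determined for sliding $\ell_1/\ell_\infty$ windows nor minimized over the groups. We do both, as summarized in Table I.

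**Table I. Small-noise error per textured object of $M$ pixels, up to absolute constants**

| Penalty | Error | Source |
|---|---|---|
| $\ell_1$ | $M\Lambda$ | [9], [11] |
| $\ell_1/\ell_\infty$, best sliding square window | $M\Lambda$ | Theorem II.2 |
| $\ell_1/\ell_\infty$, best convex groups | $M+M^{1/2}\Lambda$ | Theorem II.3 |
| $\ell_1/\ell_\infty$, best connected groups | $M+M^{1/3}\Lambda$ | Theorem II.3 |
| $\ell_1/\ell_\infty$, best arbitrary groups | $M+\Lambda\ln(eM)$ | Theorem II.3 |
| $\ell_1/\ell_2$, disjoint blocks | at most $M+\Lambda$ | [9], [12] |

One conflict drives all the bounds. The weights must be large enough to absorb the strongest noise clusters in the frame. On a textured object, each group then spends its whole weight on its brightest pixel, which causes a bias. The shape of the groups limits how evenly this bias can be spread.

Within the model of Section II, our contributions are the following.

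1. We show that no square window improves on $\ell_1$ by more than a constant factor, and we find the sharp constant for sparse scenes.
2. We prove lower bounds for all convex, all connected and all arbitrary groups. They allow any weights and any overlaps, and need no translation invariance.
3. We construct penalties that match these bounds up to absolute constants, uniformly in $p$, $K$ and $M$.
4. We prove corresponding bounds on the energy of an object that can be missed entirely.

Section II presents the model, the penalties and the theorems. Section III evaluates the constants, and Section IV concludes. The proofs are in the appendices.

## II. Proposed Penalties and Their Limits

### A. Foreground and Background Separation

A frame is a vector on $V=\{1,\dots,N\}^2$, with $p=N^2$. We observe
$$d=b+s+\sigma z,\qquad z\sim\mathcal N(0,I_p),$$
where $b$ is the background and $s$ is the foreground. We write $s_B$ for the restriction of $s$ to $B$, and $\|\cdot\|$ for the Euclidean norm. The letters $c,c'$ denote positive absolute constants, which may change from line to line.

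For a finite family $\mathcal G$ of groups covering $V$, with weights $\eta_g>0$, the penalty of [4] is
$$\Omega(s)=\sum_{g\in\mathcal G}\eta_g\|s_g\|_\infty .$$
We call $(\hat b,\hat s)$ an *$\Omega$-separation* of $d$ if, for some $\lambda_2\ge0$,
$$\hat s=\operatorname{prox}_{\lambda_2\Omega}(d-\hat b)=\arg\min_x\ \tfrac12\|d-\hat b-x\|^2+\lambda_2\Omega(x).\tag{1}$$
Both $\hat b$ and $\lambda_2$ may depend on the whole video, and even on $b$ and $s$. The groups and weights do not depend on the data.

O-LSD returns such a pair at every frame, with $\hat b=L_{t-1}r_t$ for its current basis and coefficients, because its inner loop ends with step (1). Each frame of a batch LSD solution is also such a pair.

### B. Classes of Groups

Two pixels are adjacent if they share a side or a corner.

- The *sliding window* penalty $\Omega_k$ has one group of weight 1 for each translate of the $k\times k$ square $Q_k$ that meets $V$, clipped to $V$. Thus $\Omega_1$ is the $\ell_1$ norm, and $\Omega_3$ is the penalty of [2], [4] with zero padding at the border.
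- A group is *convex* if any two of its pixels are joined inside it by a path that is monotone in both coordinates. Every rectangle is convex.
- A group is *connected* if any two of its pixels are joined inside it by a path.

To the three nested classes of groups we attach
$$\kappa=M^{1/2}\ \text{(convex)},\qquad \kappa=M^{1/3}\ \text{(connected)},\qquad \kappa=\ln(eM)\ \text{(arbitrary)}.$$

### C. Group Construction

Let $m$ divide $N$, and put $M=m^2$. Tile the frame by $n=p/M$ *cells* of size $m\times m$. Throughout, $1\le K\le n/3$ and $\Lambda=\ln(n/K)>1$.

Our penalty has two parts. A tree absorbs typical noise. It is a hierarchical norm in the sense of [13], and we analyze it by a coding argument in the spirit of [14]. A second family absorbs rare noise clusters, and only this family depends on the class.

**Algorithm 1: Construction of the penalty.** *Input:* a class and a level $\tau>0$. In every cell $C$, do the following.

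1. **Tree family.** Place $C$ in a corner of a square whose side is a power of two in $[m,2m)$. For each dyadic subsquare that meets $C$, down to single pixels, take its intersection with $C$ as a group of weight 1.
2. **Shape family.**
   - *Convex:* take $C$ with weight $\sqrt m/2$, and each pixel with weight $1/(2\sqrt m)$.
   - *Connected:* put $q=\lceil m^{1/3}\rceil$ and $h=m/q$. A *lattice* is the union of $q$ rows and $q$ columns of $C$. Take all lattices, with equal weights summing to $2h$, and each pixel with weight $1/h$.
   - *Arbitrary:* take every nonempty $g\subseteq C$, with weight
   $$\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-x})^{|g|}\,e^{-x(M-|g|)}\,x^{-3/2}\,dx .$$
3. Multiply the tree weights by 4 and the shape weights by $\tau$, and return both families.

The convex construction is a reweighted tree, so one pass from the leaves to the root computes (1) exactly [13]. The arbitrary shape family gives the sorted $\ell_1$ norm associated with $B\mapsto\sqrt{|B|}$, which appears in [7]. We make no efficiency claim for the lattices.

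### D. Error Analysis

**Assumption 1 (Textured objects).** The support $S$ of $s$ is the union of $K$ distinct cells chosen uniformly at random. The values on $S$ are i.i.d. from a law without atoms. The locations, the values and $z$ are independent.

Under Assumption 1, define
$$D=\min_{\lambda\ge0}\operatorname{dist}(z,\lambda\,\partial\Omega(s)),\qquad \delta(\Omega)=\mathbb E D^2 .$$
For upper bounds we also use
$$\bar\delta(\Omega)=\inf_{\lambda\ge0}\ \sup_s\ \mathbb E\operatorname{dist}^2(z,\lambda\,\partial\Omega(s))\ \ge\ \delta(\Omega).$$
The supremum is over all $s$ supported in $K$ boxes of size $m\times m$, with any positions and any values. The next lemma adapts the principle of [9] to an unknown background.

**Lemma II.1.** *Under Assumption 1, every rule that returns $\Omega$-separations satisfies*
$$\liminf_{\sigma\to0}\ \sigma^{-2}\,\mathbb E\big(\|\hat b-b\|+\|\hat s-s\|\big)^2\ \ge\ \delta(\Omega).$$
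*Conversely, for every $s$ and $\sigma$, the choice $\lambda_2=\sigma\lambda$ gives*
$$\|\hat s-s\|\le\|\hat b-b\|+\sigma\operatorname{dist}(z,\lambda\,\partial\Omega(s)).$$

Thus $\delta(\Omega)$ is exactly the least small-noise error that the penalty permits. It is attained with the true background and the best $\lambda_2$.

We first treat sliding windows. Let $o_k(x)=|Q_k\cap(Q_k+x)|$, and put
$$\beta_k=\sum_{x\in\mathbb Z^2}\frac{o_k(x)}{2k^2-o_k(x)},\qquad \phi_k=\max\{1,4(k-1)\},\qquad \Gamma_k=\frac{\phi_k^2}{\beta_k}.$$

**Theorem II.2.** *Under Assumption 1, $\delta(\Omega_k)\ge cKM\Lambda$ for every $k$, while $\bar\delta(\Omega_1)\le KM(2\Lambda+2)$. Moreover,*
$$\lim_{\Lambda_0\to\infty}\ \sup_{k,\,N,\,m,\,K:\ \Lambda\ge\Lambda_0}\ \frac{\delta(\Omega_1)}{\delta(\Omega_k)}\ =\ \Gamma:=\frac{24}{\pi^2-6\ln^22-6}.$$
*If $k$ is held fixed in the supremum, the limit is $\Gamma_k$. In particular, $\Gamma_3=9520/919$.*

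The gain stays bounded even if the window is matched to the object. Other groups do better, and the next theorem says by how much. Put
$$H_M=\sum_{j=1}^M\big(\sqrt j-\sqrt{j-1}\big)^2 .$$
The $j$th term lies between $1/(4j)$ and $1/j$, so $H_M$ has order $\ln(eM)$.

**Theorem II.3.** *Under Assumption 1, fix one of the three classes.*

1. *Every penalty with groups in the class satisfies $\delta(\Omega)\ge cK(M+\kappa\Lambda)$.*
2. *Algorithm 1 with $\tau=\sqrt{2\Lambda}$ returns a penalty in the class with $\bar\delta(\Omega)\le c'K(M+\kappa\Lambda)$.*
3. *For arbitrary groups, fixed $M$ and $\Lambda\to\infty$, we have $\inf_\Omega\delta(\Omega)=(2+o(1))H_MK\Lambda$.*

We finally turn to detection, which needs neither Assumption 1 nor a small-noise limit. Let $\hat b=b$. Call $\lambda_2\Omega$, with $\lambda_2$ deterministic, *quiet at level $\sigma$* if a frame with $s=0$ gives $\hat s=0$ with probability at least $1/2$. Put $E=M+\kappa\ln n$ for the three classes, and $E=M\ln p$ for sliding windows.

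**Theorem II.4.** *For each of the three classes, and for sliding windows, the following hold with known background.*

1. *If a penalty is quiet at level $\sigma$, there is an $s$ supported in one cell, with $\|s\|^2\ge c\sigma^2E$, that gives $\hat s=0$ with probability at least $1/2$ at every noise level up to $\sigma/2$.*
2. *Some penalty is quiet at level $\sigma$ and has the following property. Every $s$ supported in an $m\times m$ box, with $\|s\|^2\ge c'\sigma^2E$, gives $\hat s\ne0$ with probability at least $15/16$ at every noise level up to $\sigma$.*

An object missed as in part 1 cannot be restored by thresholding or rescaling $\hat s$.

## III. Numerical Comparison

The values below are evaluations of our formulas for the gain over $\ell_1$, under Assumption 1 and as $\Lambda\to\infty$. We ran no experiments on videos.

**Table II. Ceiling on the gain of a sliding window, over all object sizes**

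| Window | $2\times2$ | $3\times3$ | $4\times4$ | any size |
|---|---|---|---|---|
| Ceiling | 5.51 | 10.36 | 13.36 | 24.32 |

**Table III. Gain $M/H_M$ of the best arbitrary groups**

| Object | $3\times3$ | $4\times4$ | $5\times5$ | $7\times7$ |
|---|---|---|---|---|
| Gain | 5.8 | 9.5 | 13.9 | 24.9 |

The $3\times3$ window can gain a substantial constant, which is consistent with the advantage over OR-PCA reported in [4]. The best groups pass its ceiling on $5\times5$ objects, and pass the ceiling of every square window on $7\times7$ objects. The constants in Table III use the alignment of objects with cells. The orders in Theorem II.3(2) do not.

If $\Lambda\le\sqrt M$, the reweighted tree already has error of order $KM$, the order obtained with known object locations. A sliding window still loses a factor of order $\Lambda$. The three classes differ from one another only in sparser scenes.

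## IV. Conclusion

For textured objects in weak Gaussian noise, we have determined how far the penalty of LSD and O-LSD can be improved within its own form. Resizing the window gains at most a constant over $\ell_1$. Redesigning the groups lowers the coefficient of $\Lambda$ from $M$ to $M^{1/2}$ with convex groups, and to $M^{1/3}$ with connected groups. Further progress needs disconnected groups, and no choice removes the factor $\ln(eM)$. The error lower bounds do not cover flat or smooth objects, weights adapted to the data, or a refitting step after (1).

## Appendix A. Technical Lemmas

For a weighted family of groups, not necessarily covering $V$, define
$$F(B)=\sum_{g:\,g\cap B\ne\emptyset}\eta_g,\qquad \mathcal P(F)=\{v:\ \|v_B\|_1\le F(B)\text{ for all }B\}.$$

**Lemma A.1 (Dual ball, from [3], [6]).** *$\mathcal P(F)$ is the set of sums $\sum_g\xi^g$ in which $\xi^g$ is supported in $g$ and $\|\xi^g\|_1\le\eta_g$. The set $\partial\Omega(s)$ consists of those sums that also satisfy $\langle\xi^g,s\rangle=\eta_g\|s_g\|_\infty$ for every $g$.*

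In particular, $\mathcal P(F+F')=\mathcal P(F)+\mathcal P(F')$, and $\operatorname{prox}_\Omega(u)=0$ if and only if $u\in\mathcal P(F)$.

**Lemma A.2 (Brunn–Minkowski inequality, see [15]).** *Nonempty compact sets $X,Y\subset\mathbb R^2$ satisfy $\operatorname{area}(X+Y)^{1/2}\ge\operatorname{area}(X)^{1/2}+\operatorname{area}(Y)^{1/2}$.*

**Lemma A.3 (Gaussian isoperimetry, from [16]).** *If $z$ is a standard Gaussian vector and a closed set $X$ has $\Pr(z\in X)\ge1/2$, then $\Pr(\operatorname{dist}(z,X)>x)\le e^{-x^2/2}$ for all $x\ge0$.*

## Appendix B. Propositions

Suppose that the magnitudes of $s$ on its support $S$ are distinct. The *load* $w_i$ of $i\in S$ is the total weight of the groups in which $i$ has the largest magnitude. We set $w_i=0$ off $S$. Let $R_j$ be the set of the $j$ pixels of largest magnitude.

**Proposition B.1.**

1. *Every $v\in\partial\Omega(s)$ has $v_i=\operatorname{sign}(s_i)w_i$ on $S$. Only groups that miss $S$ contribute to $v$ off $S$. Also, $w\in\mathcal P(F)$.*
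2. *$F(R_j)=\sum_{i\in R_j}w_i\le\sqrt j\,\|w\|$.*
3. *Under Assumption 1, $\delta(\Omega)\ge KM/2$.*

*Proof.* If $g$ meets $S$, Lemma A.1 forces $\xi^g$ to put all of $\eta_g$ on the largest pixel of $g$, with that pixel's sign. This gives part 1.

A group meets $R_j$ exactly when its largest pixel lies in $R_j$. Together with Cauchy–Schwarz, this gives part 2.

By part 1, the restrictions to $S$ of the vectors $\lambda v$ lie on one ray. The mean squared distance from $z_S$ to a ray is $KM-1/2$, which gives part 3. ∎

The next proposition is the core of the lower bounds. Define the *capacity* of a cell $C$ as
$$\phi(C)=\min_{\emptyset\ne B\subseteq C}\frac{F(B)}{\sqrt{|B|}}.$$

**Proposition B.2.** *Let $S=C$ be one cell whose magnitudes are in uniformly random order. For every weighted family in the class, $\mathbb E\|w\|^2\ge\kappa_0\,\phi(C)^2$, where*
$$\kappa_0=\frac{\lfloor M^{1/4}\rfloor^2}{576}\ \text{(convex)},\qquad \kappa_0=\frac{\lfloor M^{1/3}\rfloor}{784}\ \text{(connected)},\qquad \kappa_0=H_M\ \text{(arbitrary)}.$$
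*In each case $c\kappa\le\kappa_0\le M$.*

*Proof.* Write $\phi=\phi(C)$ and $\omega=(\mathbb E\|w\|^2)^{1/2}$.

*Arbitrary groups.* List the loads in order of decreasing pixel magnitude. Let $u_j=\sqrt j-\sqrt{j-1}$ for $j\le M$, and $u_{M+1}=0$. This sequence decreases, so summation by parts gives
$$\sqrt{H_M}\,\|w\|\ge\langle u,w\rangle=\sum_{j=1}^M(u_j-u_{j+1})F(R_j)\ge\phi\sum_{j=1}^M(u_j-u_{j+1})\sqrt j=\phi H_M .$$

For the other two classes, we compare a random $a\times a$ square $B\subseteq C$ with the random sets $R_j$. We have
$$a\phi\le\mathbb EF(B),\qquad \mathbb EF(R_j)\le\sqrt j\,\omega .\tag{2}$$
For a group with $\nu=|g\cap C|\ge1$, put $\theta_j=\Pr(R_j\cap g\ne\emptyset)$. Then $\theta_1=\nu/M$, $\theta_M=1$, and
$$\theta_j\ge1-(1-\nu/M)^j\ge\tfrac12\min\{1,j\nu/M\}.\tag{3}$$
The number of translates of $Q_a$ that meet a set $X$ is $|X+Q_a|$.

*Convex groups.* Take $a=\lfloor\sqrt m\rfloor$. Choose $B$ uniformly among its $(m-a+1)^2\ge M/4$ positions in $C$.

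The set $X=g\cap C$ is convex. Suppose it meets $x$ columns and $y$ rows, so that $x,y\le\min\{\nu,m\}$. Its rows are intervals, so horizontal dilation by a segment of $a$ pixels adds $(a-1)y$ pixels. The result has $x+a-1$ columns. Each of these columns is an interval, because the intersection of $X$ with a vertical strip is connected. Vertical dilation therefore gives
$$|X+Q_a|=\nu+(a-1)(x+y)+(a-1)^2 .$$
By (3),
$$\Pr(B\cap g\ne\emptyset)\le\frac4M\big(\nu+2a\min\{\nu,m\}+a^2\big)\le4\theta_1+\frac{16a}m\theta_m+\frac{4a^2}M\theta_M .$$
Multiply by $\eta_g$, sum over $g$ and apply (2). This yields
$$a\phi\le\big(4+16a/\sqrt m+4a^2/m\big)\omega\le24\omega .$$

*Connected groups.* If $m<216$, then $\kappa_0<1\le H_M$ and the first case applies. Otherwise take $a=\lfloor m^{2/3}\rfloor\le m/6$. Let $C'$ be $C$ with a border of width $a$ removed. Choose $B$ uniformly among its $(m-3a+1)^2\ge M/4$ positions in $C'$.

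A connected set of $j$ pixels meets at most $a^2+2aj$ translates of $Q_a$, since each new adjacent pixel adds at most $2a-1$. If $g\subseteq C$, this bounds the number of positions meeting $g$ by $a^2+2a\nu$.

If $g\not\subseteq C$, every component of $g\cap C$ reaches the outermost ring of $C$. A component that also meets $C'$ has $j>a$ pixels, so it meets at most $3aj$ translates. In both cases, at most $3a\nu+a^2$ positions of $B$ meet $g$. By (3),
$$\Pr(B\cap g\ne\emptyset)\le\min\{1,12a\nu/M\}+\frac{4a^2}M\le24\theta_a+\frac{4a^2}M\theta_M .$$
Summing as before and using $a^{3/2}\le m$, we obtain
$$a\phi\le\big(24\sqrt a+4a^2/m\big)\omega\le28\sqrt a\,\omega .\qquad∎$$

**Proposition B.3.** *Consider $\Omega_k$, with the magnitudes on a fixed nonempty set $S$ in uniformly random order.*

1. *$F(B)\ge\max\{|B|,\phi_k\sqrt{|B|}\}$ for all $B$. If $B$ is a square of side $\max\{1,k-1\}$, then $F(B)=\phi_k\sqrt{|B|}$.*
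2. *$\mathbb E\|w\|^2\ge|S|\beta_k$. If $S$ is a union of cells, then $\mathbb E\|w\|^2\le|S|(\beta_k+4k^5/m)$.*
3. *$\beta_k\ge16k^2/\Gamma$ and $\beta_k/k^2\to16/\Gamma$. Hence $\Gamma_k<\Gamma$ and $\Gamma_k\to\Gamma$.*
4. *With probability at least $1/3$, $\|w\|^2\ge k^2\max\{|S|,k^2\}/16$.*

*Proof.* 1) The number $F(B)=|B+Q_k|$ is the area of $(B+[0,1]^2)+[0,k-1]^2$. For nonempty $B$, Lemma A.2 gives $F(B)\ge(\sqrt{|B|}+k-1)^2$. This is at least $|B|$ and at least $4(k-1)\sqrt{|B|}$. The value for the stated square follows by direct counting.

2) A pixel $i\in S$ is the largest in two windows $g,g'\ni i$ with probability $1/|(g\cup g')\cap S|$. There are $o_k(x)$ such ordered pairs with $g'=g+x$. Before clipping, their union has $2k^2-o_k(x)$ pixels. Hence $\mathbb Ew_i^2\ge\beta_k$, with equality when all unclipped windows through $i$ lie in $S$. At most $4km$ pixels of each cell fail this condition, and always $w_i\le k^2$.

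3) Expanding a geometric series gives
$$\frac{\beta_k}{k^2}=\sum_{j\ge1}2^{-j}\Big(\frac1k\sum_{x\in\mathbb Z,\ |x|<k}(1-|x|/k)^j\Big)^2 .$$
The bracket is twice the trapezoidal sum for the convex function $(1-y)^j$ on $[0,1]$. It lies between $2/(j+1)$ and $2$, and it tends to $2/(j+1)$. Therefore $\beta_k/k^2$ is at least, and converges to,
$$4\sum_{j\ge1}\frac{2^{-j}}{(j+1)^2}=8\Big(\frac{\pi^2}{12}-\frac{\ln^22}2-\frac12\Big)=\frac{16}\Gamma .$$
Here we used Euler's identity $\sum_{j\ge1}2^{-j}j^{-2}=\pi^2/12-(\ln^22)/2$.

4) Let $j=\lceil|S|/k^2\rceil$, and let $X$ be the sum of $o_k(i-i')$ over unordered pairs of distinct pixels $i,i'\in R_j$. Inclusion–exclusion gives $F(R_j)\ge jk^2-X$. If $j=1$, then $X=0$. Otherwise, since $\sum_xo_k(x)=k^4$ and $(j-1)k^2\le|S|-1$,
$$\mathbb EX\le\frac{j(j-1)}{|S|(|S|-1)}\cdot\frac{|S|k^4}2\le\frac{jk^2}2 .$$
By Markov's inequality, $F(R_j)\ge jk^2/4$ with probability at least $1/3$. Proposition B.1 then gives $\|w\|^2\ge jk^4/16$. ∎

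For a family inside one cell, we regard $\mathcal P(F)$ as a subset of $\mathbb R^C$ and put $\rho(F)=\max\{\|v\|:v\in\mathcal P(F)\}$. Let $F_0$ and $F_1$ belong to the tree and shape families of Algorithm 1.

**Proposition B.4.** *$\mathcal P(F_1)$ contains the Euclidean unit ball. Moreover, $\rho(F_1)^2$ is at most $M^{1/2}$, $24M^{1/3}$ and $H_M$ in the convex, connected and arbitrary cases, respectively.*

*Proof.* By Cauchy–Schwarz, the first claim follows from $F_1(B)\ge\sqrt{|B|}$ for nonempty $B$. We check this inequality and the radius in each case.

*Convex.* We have $F_1(B)=\frac12(\sqrt m+|B|/\sqrt m)\ge\sqrt{|B|}$. The whole cell and the single pixels each contribute at most $\sqrt m/2$ to $\rho(F_1)$.

*Connected.* A lattice is connected, because each of its rows crosses each of its columns. The set $B$ meets at least $\sqrt{|B|}$ rows or at least $\sqrt{|B|}$ columns. A uniformly random lattice therefore misses $B$ with probability at most $(1-\sqrt{|B|}/m)^q$, and
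$$F_1(B)\ge2h\big(1-e^{-\sqrt{|B|}/h}\big)+|B|/h .$$
The first term is at least $\sqrt{|B|}$ when $|B|\le h^2$. The second is at least $\sqrt{|B|}$ otherwise.

Each pixel lies in at most a fraction $2/h$ of the lattices. A vector contributed by the lattices thus has $\|v\|_\infty\le4$ and $\|v\|_1\le2h$, so $\|v\|^2\le8h$. The single pixels contribute at most $m/h=q$ to the radius. Hence $\rho(F_1)\le(\sqrt8+2)m^{1/3}$.

*Arbitrary.* Summing the weights under the integral gives
$$F_1(B)=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-x|B|})\,x^{-3/2}\,dx=\sqrt{|B|}.$$
For $v\in\mathcal P(F_1)$, let $v^*$ list the magnitudes in decreasing order. Its partial sums are at most those of the vector $u$ in Proposition B.2. Summation by parts gives $\|v\|^2\le\langle v^*,u\rangle\le\|v\|\sqrt{H_M}$. ∎

**Proposition B.5.** *The function $F=4F_0+\tau F_1$ on a cell $C$ satisfies*
$$\rho(F)\le16m+\tau\rho(F_1),\qquad \Pr(z_C\notin\mathcal P(F))\le e^{-\tau^2/2},\qquad \mathbb E\operatorname{dist}^2(z_C,\mathcal P(F))\le2e^{-\tau^2/2}.$$

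*Proof.* At depth $l$ the tree has at most $4^l$ disjoint groups, which contribute at most $2^l$ to the radius. Thus $\rho(F_0)\le4m$, and the first bound follows.

The nodes that meet $B$ form a rooted subtree with $j=F_0(B)\ge|B|$ nodes, and this subtree determines $B$. Four bits per node describe the subtree, so at most $16^j$ sets have $F_0(B)=j$. A union bound over these sets and their sign patterns gives
$$\Pr\big(z_C\notin4\mathcal P(F_0)\big)\le\sum_{j\ge1}16^j\,2^j\,e^{-8j}<\tfrac12 .$$
Let $X=\operatorname{dist}(z_C,4\mathcal P(F_0))$. Lemma A.3 gives $\Pr(X>x)\le e^{-x^2/2}$. By Proposition B.4, $\operatorname{dist}(z_C,\mathcal P(F))\le(X-\tau)_+$. This proves the second bound. The third follows from
$$\mathbb E(X-\tau)_+^2\le\int_0^\infty2y\,e^{-(\tau+y)^2/2}\,dy\le2e^{-\tau^2/2}.\qquad∎$$

## Appendix C. Proof Details

### Proof of Lemma II.1

Since $\Omega$ is polyhedral, there is $\Delta(s)>0$ such that $\partial\Omega(s')\subseteq\partial\Omega(s)$ whenever $\|s'-s\|<\Delta(s)$. The optimality condition for (1) is
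$$\sigma z-(\hat b-b)-(\hat s-s)\in\lambda_2\,\partial\Omega(\hat s).$$
Hence $\|\hat b-b\|+\|\hat s-s\|\ge\min\{\Delta(s),\sigma D\}$. Fatou's lemma gives the first claim.

For $v\in\partial\Omega(s)$ we have $s=\operatorname{prox}_{\sigma\lambda\Omega}(s+\sigma\lambda v)$. Proximal maps are nonexpansive, so $\|\hat s-s\|\le\|b-\hat b+\sigma(z-\lambda v)\|$. Apply the triangle inequality and minimize over $v$. ∎

### Common Estimates

Fix $\varepsilon\in(0,1/2)$ and put $t=\sqrt{2(1-\varepsilon)\Lambda}$. All $o(1)$ terms refer to $\Lambda\to\infty$ with $\varepsilon$ fixed. They are uniform in the other parameters, within the stated ranges.

For nonempty $B$, the variable $\zeta_B=|B|^{-1/2}\sum_{i\in B}z_i$ is standard normal. Call $B$ *hot* if $\zeta_B\ge t+1$. This has probability $e^{-(1-\varepsilon+o(1))\Lambda}$. For every vector $y$, Cauchy–Schwarz gives
$$B\text{ hot and }\|y_B\|_1\le t\sqrt{|B|}\quad\Longrightarrow\quad\|z_B-y_B\|\ge1 .\tag{4}$$
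Among fixed disjoint sets, the number of hot ones is binomial. If its mean is $\mu$, it is at least $\mu/2$ with probability at least $1-4/\mu$.

We also use $\|z-y\|+\|z_S\|\ge\|y_S\|$. Finally, Minkowski's inequality shows that for a random variable $Z\ge0$,
$$D+\|z_S\|\ge\sqrt Z\quad\Longrightarrow\quad\sqrt{\delta(\Omega)}+\sqrt{KM}\ge\sqrt{\mathbb EZ}.\tag{5}$$

### Proof of Theorem II.2

In Steps 1 and 2, let $\lambda\ge0$ and $v\in\partial\Omega_k(s)$ attain $D$, and let $\Lambda$ be large.

*Step 1: lower bound for $k\le\Lambda$.* The frame contains at least $p/(4k^2)\ge KMe^\Lambda/(4\Lambda^2)$ disjoint squares of side $\max\{1,k-1\}$. Let $\mathcal E$ be the event that at least $KM\Lambda^6$ of them are hot. It has probability $1-o(1)$ and is independent of $s$. Put
$$Z=\mathbf 1_{\mathcal E}\,t^2\|w\|^2/\phi_k^2 .$$
Since $w_i\le k^2$, we have $Z\le2KM\Lambda^5$.

If $\lambda\phi_k\le t$, then Proposition B.3(1) and (4) give $D^2\ge KM\Lambda^6\ge Z$ on $\mathcal E$. If $\lambda\phi_k>t$, then $\|\lambda v_S\|=\lambda\|w\|\ge\sqrt Z$. In both cases $D+\|z_S\|\ge\sqrt Z$. By (5) and Proposition B.3(2),
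$$\sqrt{\delta(\Omega_k)}+\sqrt{KM}\ge\sqrt{(1-o(1))\,t^2KM/\Gamma_k}.$$
Since $\Gamma_k<\Gamma$ and $\varepsilon$ is arbitrary,
$$\delta(\Omega_k)\ge(2-o(1))\,KM\Lambda/\Gamma_k\qquad\text{uniformly for }k\le\Lambda.\tag{6}$$

*Step 2: lower bound for $k>\Lambda$.* We have $\|z\|_1\ge3p/4$ with probability $1-o(1)$. With probability at least $1/4$, this holds together with the bound in Proposition B.3(4). We work on that event. Note that $F(V)=(N+k-1)^2\le4\max\{p,k^2\}$.

- If $\lambda F(V)\le p/2$, then $D\ge\|z-\lambda v\|_1/\sqrt p\ge\sqrt p/4$.
- If $\lambda F(V)>p/2$ and $k^2\le p$, then $\lambda>1/8$ and $\lambda\|w\|\ge k\sqrt{KM}/32$.
- If $\lambda F(V)>p/2$ and $k^2>p$, then $\lambda>p/(8k^2)$ and $\lambda\|w\|\ge p/32$.

Since $p=KMe^\Lambda\ge KM\Lambda^2$, each case gives $D+\|z_S\|\ge\Lambda\sqrt{KM}/32$. By (5),
$$\delta(\Omega_k)\ge KM(\Lambda/64-1)^2 .\tag{7}$$

Bounds (6) and (7) give $\delta(\Omega_k)\ge cKM\Lambda$ once $\Lambda$ exceeds an absolute constant. Proposition B.1(3) covers the remaining values of $\Lambda$.

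*Step 3: upper bound for $\ell_1$.* This step is the classical computation. Take $\lambda^2=2\Lambda$. A pixel in the support contributes $1+\lambda^2$. Any other pixel contributes $\mathbb E(|z_i|-\lambda)_+^2\le e^{-\Lambda}$. Thus $\bar\delta(\Omega_1)\le KM(2\Lambda+2)$. With (6) and (7), this shows that the two limits in the theorem are at most $\Gamma$ and $\Gamma_k$.

*Step 4: upper bound for fixed $k$.* Now take $\lambda^2=2\Lambda/((1-\varepsilon)\phi_k^2)$. Join two pixels if they share a window. Call a set *linked* if it is connected in this graph, and *overloaded* if $\|z_B\|_1>\lambda F(B)$. Let $U$ be the union of all linked overloaded sets.

The function $F$ is additive over the linked components of a set. No component of a subset of $V\setminus U$ is overloaded. Hence $z_{V\setminus U}\in\lambda\mathcal P(F)$.

Let $S^+$ be the union of the windows that meet $S$, so that $|S^+|\le4k^2KM$. By Lemma A.1, the vector $\lambda^{-1}z_{V\setminus(U\cup S^+)}$ is a sum of admissible $\xi^g$ over windows that miss $S$. Adding the signed loads gives an element of $\partial\Omega_k(s)$. Therefore
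$$\delta(\Omega_k)\le\lambda^2\,\mathbb E\|w\|^2+4k^2KM+\mathbb E\|z_U\|^2 .$$

It remains to bound the last term. A walk around a spanning tree shows that there are at most $p(4k^2)^{2j}$ linked sets of size $j$. By Proposition B.3(1), an overloaded set of size $j$ has $\|z_B\|^2>\lambda^2\max\{j,\phi_k^2\}$. A $\chi^2_j$ variable $X$ satisfies
$$\mathbb E[X\mathbf 1_{X>x}]\le e^{-(1-\varepsilon)x/2}\,\mathbb E\big[Xe^{(1-\varepsilon)X/2}\big]=j\,\varepsilon^{-j/2-1}e^{-(1-\varepsilon)x/2}.$$
Consequently, as $\Lambda\to\infty$,
$$\mathbb E\|z_U\|^2\le p\sum_{j\ge1}j\,\varepsilon^{-j/2-1}(4k^2)^{2j}e^{-\Lambda\max\{1,\,j/\phi_k^2\}}=O_{k,\varepsilon}(pe^{-\Lambda})=O_{k,\varepsilon}(KM).$$
Proposition B.3(2) now gives
$$\delta(\Omega_k)\le\frac{2KM\Lambda\,(\beta_k+4k^5/m)}{(1-\varepsilon)\phi_k^2}+O_{k,\varepsilon}(KM).$$

By (6) with $k=1$, we have $\delta(\Omega_1)\ge(2-o(1))KM\Lambda$. Let $\Lambda\to\infty$, then $m\to\infty$, then $\varepsilon\to0$. This shows that the limit for fixed $k$ is at least $\Gamma_k$. Since $\Gamma_k\to\Gamma$, the limit over all $k$ equals $\Gamma$. Finally,
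$$\beta_3=1+2+\tfrac45+\tfrac87+1+\tfrac4{17}=\tfrac{3676}{595},\qquad \Gamma_3=\frac{64}{\beta_3}=\frac{9520}{919}.\qquad∎$$

### Proof of Theorem II.3

*Lower bound.* We have $\kappa\le2\sqrt M$. If $M>\Lambda^2$, or if $\Lambda$ is at most an absolute constant, then $\kappa\Lambda\le c'M$ and Proposition B.1(3) suffices. So assume that $M\le\Lambda^2$ and that $\Lambda$ is large.

A group may meet several objects, and weights may vary across the frame. To handle both, we compare each object with the other cells that it could have occupied.

Let $A_1,\dots,A_K$ be the occupied cells, in random order. For each $j$, delete all groups that meet some $A_i$ with $i\ne j$. The remaining family is still in the class. Write $F^{(j)}$ for its set function, $\phi^{(j)}$ for its capacity, and $W_j$ for the norm of its load vector on $A_j$. By Proposition B.1(1), every $v\in\partial\Omega(s)$ satisfies
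$$\|v_{A_j}\|\ge W_j,\qquad \|v_B\|_1\le F^{(j)}(B)\quad\text{whenever }B\cap S=\emptyset.\tag{8}$$

Define
$$Y_j=\min\big\{W_j^2/\phi^{(j)}(A_j)^2,\ M^2\big\},$$
with $Y_j=M^2$ if the capacity is zero. We claim that
$$\mathbb E[Y_j\mid A_1,\dots,A_K]\ge\kappa_0 .\tag{9}$$
This is clear if the capacity is zero. If no ordering of $A_j$ activates the truncation, it is Proposition B.2. If some ordering does, then $F^{(j)}(A_j)>M\phi^{(j)}(A_j)$, because the loads are nonnegative and sum to $F^{(j)}(A_j)$. Every ordering has $W_j^2\ge F^{(j)}(A_j)^2/M$. In this case, therefore, $Y_j\ge M\ge\kappa_0$ always.

Next, condition on the cells $A_i$ with $i\ne j$. The cell $A_j$ is uniform among the other $n'=n-K+1\ge\frac23Ke^\Lambda$ cells. Let $J_j$ consist of the $\lceil\varepsilon n'\rceil$ of these with the smallest $\phi^{(j)}$. In each cell of $J_j$, choose a set that attains the capacity. Break all ties by a fixed rule.

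Let $\mathcal E_j$ be the event that $A_j\notin J_j$ and that at least $K\Lambda^6$ of the chosen sets are hot. The expected number of hot sets is at least $\frac23\varepsilon Ke^{(\varepsilon-o(1))\Lambda}$. Hence $\Pr(\mathcal E_j)\ge1-\varepsilon-o(1)$. Put
$$Z=t^2\sum_{j=1}^KY_j\mathbf 1_{\mathcal E_j}\ \le\ 2K\Lambda^5 .$$
The event $\mathcal E_j$ depends only on the locations and on $z$. Thus (9) gives $\mathbb EZ\ge(1-\varepsilon-o(1))\,t^2K\kappa_0$.

Let $\lambda$ and $v$ attain $D$. There are two cases.

- Suppose that $\lambda\phi^{(j)}(A_j)\ge t$ for every $j$ for which $\mathcal E_j$ occurs. Then (8) gives $\|\lambda v_S\|^2\ge Z$.
- Otherwise, some $\mathcal E_j$ occurs with $\lambda\phi^{(j)}(A_j)<t$. All cells $C\in J_j$ are then unoccupied and have $\lambda\phi^{(j)}(C)<t$. By (8) and (4), $D^2\ge K\Lambda^6\ge Z$.

In both cases $D+\|z_S\|\ge\sqrt Z$. Since $\varepsilon$ is arbitrary, (5) yields
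$$\sqrt{\delta(\Omega)}+\sqrt{KM}\ge\sqrt{(2-o(1))K\kappa_0\Lambda},\tag{10}$$
uniformly over the penalties in the class. Together with $\delta(\Omega)\ge KM/2$ and $\kappa_0\ge c\kappa$, this proves part 1.

*Upper bound.* The tree groups are rectangles, so Algorithm 1 stays in the class. Its penalty is a sum over cells. Take $\lambda=1$.

By Proposition B.5, an empty cell contributes at most $2e^{-\Lambda}=2K/n$ to the mean squared distance. On an occupied cell, any fixed subgradient bounds the contribution by $M+\rho(F)^2$. If $s$ meets $K'$ cells, it follows that
$$\mathbb E\operatorname{dist}^2(z,\partial\Omega(s))\le2K+K'\Big[M+\big(16m+\sqrt{2\Lambda}\,\rho(F_1)\big)^2\Big].\tag{11}$$
A union of $K$ boxes meets at most $4K$ cells, so Proposition B.4 gives part 2.

Under Assumption 1 we have $K'=K$. For arbitrary groups, $\kappa_0=H_M$ and $\rho(F_1)^2\le H_M$. With $M$ fixed, (10) and (11) have the same leading term, which proves part 3. ∎

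### Proof of Theorem II.4

By scaling, take $\sigma=1$. Put $\mathcal P=\lambda_2\mathcal P(F)$. The penalty is quiet exactly when $\Pr(z\in\mathcal P)\ge1/2$.

*Part 1.* It suffices to find $v\in\mathcal P$, supported in one cell, with $\|v\|^2\ge cE$. Indeed, take $s=v/2$. The set $\mathcal P$ is convex and contains $0$, so $s+\sigma'z\in\mathcal P$ whenever $z\in\mathcal P$ and $0\le\sigma'\le1/2$.

We use a standard consequence of the Gaussian tail. If $T\ge1$ independent standard normal variables all lie in $[-x,x]$ with probability at least $1/2$, then $x^2\ge c\ln(2T)$.

First consider the three classes. For a fixed cell $C$, we have $\|z_C\|^2\ge cM$ with probability greater than $1/2$. Restriction to $C$ preserves $\mathcal P$. Hence some $v\in\mathcal P$ supported in $C$ has $\|v\|^2\ge cM$.

Now choose, in every cell $C$, a set $B$ that attains $\phi(C)$. If $z\in\mathcal P$, then $|\zeta_B|\le\lambda_2\phi(C)$ for all $n$ of these sets. So some cell has $\lambda_2^2\phi(C)^2\ge c\ln n$. By Proposition B.2, some ordering of that cell gives a vector $v=\lambda_2w\in\mathcal P$ with $\|v\|^2\ge c\kappa\ln n$. The longer of the two vectors suffices.

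For sliding windows, Proposition B.3 gives an ordering of a cell with $\|w\|^2\ge M\beta_k\ge Mk^2/2$. Also $\|w\|\ge k^2$, since the largest pixel has load $k^2$. Take $v=\lambda_2w$.

- If $k\le p^{1/4}$, the frame contains at least $\max\{1,\sqrt p/4\}$ disjoint squares of side $\max\{1,k-1\}$. Hence $\lambda_2^2\phi_k^2\ge c\ln p$, and $\|v\|^2\ge cM\ln p/\Gamma$.
- If $k>p^{1/4}$, we use that $\|z\|_1\ge cp$ with probability greater than $1/2$. This gives $\lambda_2F(V)\ge cp$, so $\lambda_2\ge c\min\{1,p/k^2\}$. Then $\|v\|^2\ge cM\sqrt p$ if $k^2\le p$, and $\|v\|^2\ge cp^2$ otherwise. Both bounds are at least $cM\ln p$.

*Part 2.* For the three classes, use Algorithm 1 with $\tau=\sqrt{2\ln(2n)}$ and $\lambda_2=1$. This penalty is quiet by Proposition B.5 and a union bound over the cells. For sliding windows, use $k=1$ and $\lambda_2=\sqrt{2\ln(2p)}$, which is quiet by a union bound over the pixels.

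In each case there is $\rho\le c'\sqrt E$ such that $\|v_C\|\le\rho$ for all $v\in\mathcal P$ and all cells $C$. A box meets at most four cells. If $\|s\|\ge2(\rho+4m)$, some cell therefore has $\|s_C\|\ge\rho+4m$. By Markov's inequality, $\|z_C\|<4m$ with probability at least $15/16$. On that event $s+\sigma'z\notin\mathcal P$ for every $0\le\sigma'\le1$, so $\hat s\ne0$. ∎
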